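# BILINEAR CONTROL PROBLEMS BEYOND CONVEX EPIGRAPHS. A SHARP NP-HARDNESS BOUND

Claude

*Autonomous unpublished manuscript*

Kryazhimskii's extremal shift method solves a bilinear optimal control problem when a ratio $\kappa$, comparing the curvature of the state cost with the control cost, is at least 2. We treat every $\kappa>0$ for positive systems with constant rational coefficients, inactive state constraints and normalized control cost. A discretized form of the method comes within $\gamma(\kappa)+\varepsilon$ of the optimal value, in time polynomial in $1/\varepsilon$ and in the length and magnitude of the data. The function $\gamma$ is explicit and vanishes exactly for $\kappa\ge2$. For $\kappa<2$, the error $\gamma(\kappa)-\varepsilon$ is NP-hard to attain, even if a single scalar control changes a single entry of the system matrix. Unless $\mathrm P=\mathrm{NP}$, the value $\kappa=2$ is also the boundary of fully polynomial approximation for purely quadratic costs.

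**Keywords:** bilinear systems, extremal shift, hidden convexity, hardness of approximation

## 1. Introduction

We ask how accurately the following problem can be solved in polynomial time:

$$
\begin{aligned}
&\text{minimize } J(u,z)=\int_0^1\sum_{i=1}^n\big[c_i\,u^{(i)}(t)^2+h_i(z^{(i)}(t))\big]\,\mathrm dt,\\
&\dot z(t)=\big(A+B\operatorname{diag}u(t)\big)z(t),\quad z(0)=\bar z,\\
&u(t)\in U=\textstyle\prod_i[u_-^{(i)},u_+^{(i)}],\quad z(t)\in Z=\prod_i[z_-^{(i)},z_+^{(i)}].
\end{aligned}\tag{1}
$$

Here $c_i$, $u_-^{(i)}$ and $z_-^{(i)}$ are positive, the functions $h_i$ are twice continuously differentiable, and controls are measurable. We write $I(u)$ for the cost of a control along its motion, and $J^*$ for the optimal value.

**Condition $C(\kappa)$.** For all $i$ and all $y\in[z_-^{(i)},z_+^{(i)}]$,

$$
y^2h_i''(y)\ge\kappa\,c_i\,(u_+^{(i)})^2,\qquad\text{and}\qquad \sum_i c_i\,(u_+^{(i)})^2\le1 .
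$$

The second inequality only fixes the unit of cost. With $\kappa=2$, the first is the curvature assumption in Condition 1 of Kryazhimskii (2001). He proved that it makes the epigraph of the problem convex, and that the extremal shift method then converges to the set of global solutions. We determine whether the constant 2 can be lowered, and how much accuracy is lost below it.

We call problem (1) *positive* if

(i) its data are rational, the $h_i$ being piecewise polynomial;

(ii) the off-diagonal entries of $A+B\operatorname{diag}u$ are nonnegative for all $u\in U$;

(iii) the motion of every control stays in $Z$.

The *size* of such a problem is an integer $L\ge2$, given in unary. It bounds the length of the description, the moduli of the entries of $A$ and $B$, the numbers $c_i,u_+^{(i)},z_+^{(i)},1/z_-^{(i)}$, and $|h_i|,|h_i'|$ on $Z$. A problem is *single-input* if $B$ has just one nonzero entry, lying on the diagonal, and all the other control intervals are single points.

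Let $G(u)=e^{-u^2/\kappa}$, let $\hat G$ be its least concave majorant on $[0,1]$, and put

$$
\gamma(\kappa)=\kappa\max_{0\le u\le1}\ln\frac{\hat G(u)}{G(u)}. \tag{2}
$$

Our main result is that, unless $\mathrm P=\mathrm{NP}$, *the infimum of the additive errors attainable in polynomial time on positive problems satisfying $C(\kappa)$ equals $\gamma(\kappa)$*. The infimum is the same for single-input problems, and extremal shift approaches it.

In Section 2 we compute $\gamma$ and show that it bounds the failure of convexity. Measuring this failure by the distance to a convex minorant is classical (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Section 3 gives the upper bound. It combines Kryazhimskii's iteration and averaging formula with an estimate of the kind used for penalized conditional gradient methods (Yurtsever *et al.*, 2018).

In Section 4 we construct time-invariant systems that read off point values of one controlled coordinate. They belong to the class of diagonally controlled positive systems, whose states are known to be convex functionals of the control (Colaneri *et al.*, 2014; Rantzer and Bernhardsson, 2014; see also Dhingra *et al.*, 2016). With nondecreasing $h_i$ our problems would therefore be convex for every $\kappa$. The costs we use are convex but not monotone.

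Section 5 contains the matching lower bound. Many control problems are known to be NP-hard (Blondel and Tsitsiklis, 2000). So are problems whose objective and constraints are convex in different coordinates (Fatkhullin *et al.*, 2025). We know of no earlier exact approximation threshold for (1). The combinatorial step of our reduction imposes Label Cover consistency by linear equations and then tests whether a vector is spread out. This idea comes from the hardness theory of norm maximization (Guruswami *et al.*, 2016; see also Brieden, 2002).

In Section 6 a different reduction shows that the constant 2 is sharp even when all the $h_i$ are quadratic.

## 2. Arbitrary Curvature. The Defect of Convexity

**Lemma 1.** *If $\kappa\ge2$, then $\gamma(\kappa)=0$. If $0<\kappa<2$, there is a unique $s\in(0,\sqrt{\kappa/2})$ with $G(s)+G'(s)(1-s)=G(1)$. Put*

$$m=\frac{\kappa}{2s},\qquad a=s+m,\qquad D(u)=u^2+\kappa\ln(a-u).$$

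*Then $s<m<1<a$, $D(s)=D(1)$, and*

$$
\gamma(\kappa)=D(m)-D(s)=m^2-s^2-\kappa\ln(m/s)>0. \tag{3}
$$

*Moreover, $\gamma(\kappa)\sim(2-\kappa)^3/192$ as $\kappa\uparrow2$, and $\gamma(\kappa)\to1$ as $\kappa\downarrow0$.*

*Proof.* The sign of $G''(u)$ is that of $u-u_0$, where $u_0=\sqrt{\kappa/2}$. This settles the case $\kappa\ge2$.

Let $\kappa<2$. The function $G(s)+G'(s)(1-s)$ strictly decreases on $[0,u_0]$. It exceeds $G(1)$ at $0$ and is below $G(1)$ at $u_0$, so $s$ exists and is unique. The tangent at $s$ is $\ell(u)=G(s)(a-u)/m$, and $\ell(1)>0$ gives $a>1$.

We have $\ell\ge G$ on $[s,u_0]$ by concavity, and then on $[u_0,1]$ by convexity. Thus $\hat G=G$ on $[0,s]$ and $\hat G=\ell$ on $[s,1]$. On the latter interval $\kappa\ln(\ell/G)=D-D(s)$, which vanishes at both ends. Since

$$D'(u)=\frac{2(u-s)(m-u)}{a-u},$$

the point $m$ lies in $(s,1)$ and is the maximizer. This proves (3).

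As $\kappa\uparrow2$, the inequalities $\kappa/2<s<m<1$ show that $a-u\to1$ uniformly on $[s,1]$. Write $d=m-s$ and $w=1-m$. Integrating $D'$ over $[s,m]$ and over $[m,1]$ gives

$$\gamma\sim d^3/3\sim dw^2+2w^3/3 .$$

Hence $w/d\to1/2$ and $2-\kappa=2(1-sm)\sim4d$, which yields the first asymptotic formula. The second follows from $1-u\le\hat G(u)\le1$. ■

**Remark 1.** The constant 2 thus marks the point at which the inflection of the Gaussian leaves $[0,1]$. It is the familiar exp-concavity constant of the square loss (Kivinen and Warmuth, 1999).

Let $X$ be the set of measurable pairs $x=(u,z)$ with values in $U\times Z$. The residual of the dynamics is

$$F(x)(t)=z(t)-\bar z-\int_0^t\big(A+B\operatorname{diag}u(t')\big)z(t')\,\mathrm dt'.$$

We regard it as an element of $L^2$, with norm $|\cdot|$. Given finitely many $x_j=(u_j,z_j)\in X$ and convex weights $\lambda_j$, define their *mixture* $x=(u,z)\in X$ as in (Kryazhimskii, 2001, (71), (72)):

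$$
z^{(i)}=\sum_j\lambda_jz_j^{(i)},\qquad u^{(i)}=\frac{1}{z^{(i)}}\sum_j\lambda_ju_j^{(i)}z_j^{(i)}. \tag{4}
$$

**Lemma 2.** *Under Condition $C(\kappa)$, every mixture satisfies*

$$F(x)=\sum_j\lambda_jF(x_j),\qquad J(x)\le\sum_j\lambda_jJ(x_j)+\gamma(\kappa).$$

*Proof.* Formula (4) is ordinary averaging in the variables $z^{(i)}$ and $u^{(i)}z^{(i)}$, in which $F$ is affine.

Fix $i$ and write $y=z^{(i)}$, $q=yu^{(i)}/u_+^{(i)}$ and $w_i=c_i(u_+^{(i)})^2$. The $i$-th term of the integrand equals

$$\big[h_i(y)+\kappa w_i\ln y\big]-\kappa w_i\ln\big(yG(q/y)\big).$$

The bracket is convex by $C(\kappa)$. Replacing $G$ by $\hat G$ lowers the expression by an amount between $0$ and $w_i\gamma(\kappa)$. It also makes the expression convex in $(y,q)$, because $y\hat G(q/y)$ is positive and concave. Apply Jensen's inequality, sum over $i$ and integrate. ■

## 3. Arbitrary Curvature. Solution Method

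**Theorem 1.** *There is an algorithm which, given a positive problem of size $L$ and $\varepsilon\in\{1,\frac12,\frac13,\dots\}$, computes a rational step control $u$ in time polynomial in $L$ and $1/\varepsilon$. If the problem satisfies $C(\kappa)$, $\kappa>0$, then*

$$I(u)\le J^*+\gamma(\kappa)+\varepsilon .$$

We run extremal shift on a finite set $X_0\subset X$, with

$$\delta_k=\frac1{1+\lceil k^{2/3}\rceil},\qquad \tau_k=\delta_1+\dots+\delta_k\asymp k^{1/3}.$$

Start from $v_0\in X_0$, $F_0=F(v_0)$, $J_0=J(v_0)$. Let $v_{k+1}$ minimize

$$
2(1-\delta_{k+1})\langle F_k,F(v)\rangle+J(v)/\tau_{k+1}\qquad(v\in X_0), \tag{5}
$$

and put

$$(F_{k+1},J_{k+1})=(1-\delta_{k+1})(F_k,J_k)+\delta_{k+1}\big(F(v_{k+1}),J(v_{k+1})\big).$$

Let $x_k=(u_k,z_k)$ be the mixture of $v_0,\dots,v_k$ with the weights that this recursion assigns to them. By Lemma 2,

$$
F(x_k)=F_k,\qquad J(x_k)\le J_k+\gamma(\kappa). \tag{6}
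$$

**Lemma 3.** *Let $M\ge1$ bound $|F|$ and $|J|$ on $X$. There are absolute constants $C$ and $k_0$ such that, for all $k\ge k_0$ and $\hat x\in X_0$,*

$$J_k+\tau_k|F_k|^2\le J(\hat x)+2M\tau_k|F(\hat x)|+CM^2k^{-1/3}.$$

*Proof.* Denote the left-hand side by $\zeta_k$. If $\tau_{i+1}\ge1$, then $(1-\delta_{i+1})\tau_{i+1}\le\tau_i$. Expanding $|F_{i+1}|^2$ and comparing $v_{i+1}$ with $\hat x$ in (5), we obtain

$$\zeta_{i+1}\le(1-\delta_{i+1})\zeta_i+\delta_{i+1}\big[J(\hat x)+2M\tau_{i+1}|F(\hat x)|+M^2\delta_{i+1}\tau_{i+1}\big].$$

Iterate over $\lfloor k/2\rfloor\le i<k$. In this range $\delta_{i+1}\tau_{i+1}=O(k^{-1/3})$. The product of the factors $1-\delta_{i+1}$ is at most $\exp(-ck^{1/3})$ for an absolute $c>0$. It remains to note that $\zeta_{\lfloor k/2\rfloor}-J(\hat x)\le(k+2)M^2$. ■

*Proof of Theorem 1.* Below, $P$ denotes various polynomials in $L$. In particular, we can take $M=P$. Divide $[0,1]$ into $N$ equal cells. Let $X_0$ consist of the pairs that are constant on each cell and take values in a rational product grid of mesh at most $1/N$ in $U\times Z$.

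An optimal process exists (Kryazhimskii, 2001, Corollary 1). Replace its control and its motion by their cell averages. This does not increase $J$, since the integrand is convex in $(u,z)$. The motion is $P$-Lipschitz, so the resulting residual is at most $P/N$. Rounding to the grid gives $\hat x\in X_0$ with

$$J(\hat x)\le J^*+P/N,\qquad |F(\hat x)|\le P/N.$$

Perform $k=N\ge k_0$ iterations. Lemma 3, relations (6) and the bound $J_k\ge-M$ yield

$$J(x_k)\le J^*+\gamma(\kappa)+Pk^{-1/3},\qquad |F(x_k)|\le Pk^{-1/6}.$$

Let $\tilde z$ be the motion of $u_k$, and let $\Phi$ be the transition matrix of $A_k(t)=A+B\operatorname{diag}u_k(t)$. For $t'\le t$, the entries of $\Phi(t,t')$ are nonnegative by (ii). They are at most $L^2$ by (iii) and the identity $\Phi(t,t')\tilde z(t')=\tilde z(t)$. Since

$$z_k(t)-\tilde z(t)=F_k(t)+\int_0^t\Phi(t,t')A_k(t')F_k(t')\,\mathrm dt',$$

we get $|z_k-\tilde z|\le Pk^{-1/6}$. Therefore $I(u_k)\le J^*+\gamma(\kappa)+Pk^{-1/6}$, and a polynomially large $k$ suffices.

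Finally, (5) splits into $nN$ independent minimizations over two-dimensional grids, one for each cell and coordinate. These are solved by enumeration. The mixture weights have a common denominator with $O(k\log k)$ digits, so all computations can be done exactly in polynomial time. ■

**Remark 2.** The proof of Lemma 2 is pointwise in time, and Lemma 10 of (Kryazhimskii, 2001) does not use convexity of the epigraph. So the recovery rule (4) also applies in the setting of that paper, with measurable coefficients and active convex state constraints. If 2 is replaced by $\kappa$ in its Condition 1, we obtain $|F(x_k)|\to0$ and

$$\limsup_k J(x_k)\le J^*+\gamma(\kappa)\int\sum_ic_i(t)(u_+^{(i)})^2\,\mathrm dt .$$

## 4. Scalar Control. Auxiliary Systems

From now on $u$ and $z$ are scalars. Fix rationals $0<r<1<a$ and put $\alpha=1/(a-r)$, $\beta=1/(a-1)$. For an integer $K\ge1$ consider

$$
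\dot z=K\big(1-(a-u)z\big),\qquad z(0)=\alpha,\qquad u\in[r,1]. \tag{7}
$$

Equivalently, $\dot z=Kz(u-\bar u(z))$ with $\bar u(z)=a-1/z$. Every motion stays in $[\alpha,\beta]$. We set $z=\alpha$ for $t<0$ and define the *signal*

$$\xi=\frac{z-\alpha}{\beta-\alpha}\in[0,1].$$

It is Lipschitz with constant $\Gamma=K\beta/(\beta-\alpha)$. For a smooth function $h$ on $[\alpha,\beta]$, let

$$\varphi(z)=\bar u(z)^2+h(z)$$

be the cost of resting at $z$. Constants denoted by $C$ now depend only on $r$, $a$ and $h$.

**Lemma 4.** (i) *Every control satisfies $\int_0^1[u^2+h(z)]\,\mathrm dt\ge\int_0^1\varphi(z)\,\mathrm dt$.*

(ii) *Divide $[0,1]$ into $N$ equal slots. Let $\chi(t)\in\{0,1\}$ be constant on each slot, and let $u=r+(1-r)\chi$. At time $t'$ after the start of a slot, $\xi$ differs from the value of $\chi$ on that slot by at most $e^{-K(a-1)t'}$. Consequently,*

$$\int_0^1|\xi-\chi|\,\mathrm dt\le \frac{CN}K,\qquad\int_0^1[u^2+h(z)]\,\mathrm dt\le\max\{\varphi(\alpha),\varphi(\beta)\}+\frac{CN}K .$$

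*Proof.* We have $u^2\ge\bar u^2+2\bar u(u-\bar u)$, and

$$\int_0^1\bar u(z)\big(u-\bar u(z)\big)\,\mathrm dt=\frac1K\int_\alpha^{z(1)}\frac{\bar u(y)}y\,\mathrm dy\ge0 .$$

This gives (i). For constant $u$, the difference $z-1/(a-u)$ decays at the rate $K(a-u)\ge K(a-1)$. Integration over the slots and the Lipschitz continuity of $h$ give (ii). ■

The next lemma produces delayed values of the signal. It combines the linear chain approximation of a delay (MacDonald, 1978) with the Poisson approximation operator of Szász (1950).

**Lemma 5.** *Let finitely many rationals $w_j\ge0$ and $d_j\in[0,1)$ be given, and let $W=\sum_jw_j$. Let $g$ be a continuous rational piecewise linear function on $[0,1]$. For every integer $\Lambda\ge1$ one can write down a system*

$$
\dot y_i=\Lambda(y_{i+1}-y_i+\tilde w_iz)\quad(1\le i\le\Lambda),\qquad\dot y_{\Lambda+1}=0, \tag{8}
$$

*with rational $\tilde w_i\ge0$ and a rational initial state, together with a rational $b$, such that the output $y=y_1-b$ satisfies*

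$$\Big|y(t)-g(t)-\sum_jw_j\xi(t-d_j)\Big|\le\frac{\operatorname{Lip}g+2W\Gamma}{\sqrt\Lambda}$$

*for every control and every $t\in[0,1]$. All the $y_i$ stay between $1$ and $1+2\max|g|+W\beta/(\beta-\alpha)$.*

*Proof.* Put $\tilde g=g+1+\max|g|$. Let $(\beta-\alpha)\tilde w_i$ be the sum of those $w_j$ for which $\lfloor\Lambda d_j\rfloor+1=i$. Let $\Pi_t$ be a Poisson process of rate $\Lambda$ with jump times $S_1,S_2,\dots$, and let $S_0=0$.

The functions $e_k(t)=\mathbb E\,z(t-S_k)$ satisfy $\dot e_k=\Lambda(e_{k-1}-e_k)$ and $e_k(0)=\alpha$ for $k\ge1$. Hence

$$y_i(t)=\mathbb E\,\tilde g\Big(\min\Big\{\frac{i-1+\Pi_t}\Lambda,1\Big\}\Big)+\sum_{l=i}^\Lambda\tilde w_l\,e_{l-i+1}(t)$$

solves (8). Its initial state is rational and independent of the control. The bounds on $y_i$ are visible from this formula.

Take $b=1+\max|g|+W\alpha/(\beta-\alpha)$. The error estimate follows from the variance bounds

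$$\mathbb E|\Pi_t/\Lambda-t|\le\Lambda^{-1/2},\qquad \mathbb E|S_i-d_j|\le(\sqrt i+1)/\Lambda\le2\Lambda^{-1/2},$$

where $i=\lfloor\Lambda d_j\rfloor+1$. ■

**Remark 3.** Our examples consist of (7) and several chains (8). The integrand is $u^2+h(z)$, with $z^2h''(z)\ge\kappa$ and $\kappa<2$, plus convex functions of the outputs. To put such an example in the form (1), treat the constant 1 in (7) as a state with zero derivative. All coordinates other than $z$ then lie in an interval $[1,Y]$.

Give each of these coordinates the control interval $\{1\}$, a weight $c_i=c>0$ and an additional cost $c\,(z^{(i)})^2$. Then divide the total cost by $1+nc$. The result is a positive single-input problem satisfying $C(\kappa)$. A gap $\Delta$ between optimal values becomes at least

$$\frac{\Delta-nc(1+Y^2)}{1+nc}.$$

For bounded $\Delta$, a polynomially large $1/c$ makes the loss smaller than any prescribed inverse polynomial.

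## 5. Scalar Control. The Lower Bound

**Theorem 2.** *Fix $0<\kappa<2$ and $0<\varepsilon<\gamma(\kappa)$. Given a positive single-input problem satisfying $C(\kappa)$ and a rational $\Theta$, it is NP-hard to distinguish between*

$$J^*\le\Theta\qquad\text{and}\qquad J^*\ge\Theta+\gamma(\kappa)-\varepsilon .$$

*Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $L$ returns, for all such problems, a rational step control with $I(u)\le J^*+\gamma(\kappa)-\varepsilon$.*

We use the hardness of Label Cover (Arora *et al.*, 1998; Raz, 1998) in the following form. An instance is a bipartite graph with parts $V,V'$, all vertices of $V$ having the same degree. Each edge $e=(v,v')$ carries a map $\pi_e\colon[R]\to[R]$, where $[R]=\{1,\dots,R\}$. A labelling $(l_v)$ of the vertices satisfies $e$ if $\pi_e(l_v)=l_{v'}$.

*For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges (yes-instances) from those where every labelling satisfies at most a fraction $\eta^2/4$ of the edges (no-instances).*

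Fix rationals $\eta\in(0,1)$ and $p=p_1/p_2\in(0,1)$. Given an instance, divide $[0,1]$ into $N$ equal slots of two kinds.

- There is one *label slot* for each vertex $v\in V\cup V'$ and each $l\in[R]$. We write $\mu_v(l)$ for the value of $\xi$ at its right end.
- For each $v\in V$ and each map $\psi\colon[R]\to[p_2]$, there are *test slots* of type $(v,S)$, where $S=\{l:\psi(l)\le p_1\}$. Every pair $(v,\psi)$ receives the same number of slots. This number is chosen so that label slots occupy total time at most $\eta$.

In a uniformly random test slot of $v$, the set $S$ contains each label independently with probability $p$.

Put $K=K_0N$, where the integer constant $K_0$ satisfies

$$
(R+1)e^{-K_0(a-1)\eta}\le\eta/16,\qquad C/K_0\le\eta, \tag{9}
$$

with $C$ from Lemma 4. The *tail* of a slot is what remains after its first $\eta/N$ units of time. In the tail of each test slot choose equally spaced *sample times*, so that each point of the tail is within $\eta/\Gamma$ of one of them. Consider the equations

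$$
\begin{aligned}
&\textstyle\sum_l\mu_v(l)=1&&(v\in V\cup V'),\\
&\textstyle\mu_{v'}(l')+\sum_{l:\,\pi_e(l)\ne l'}\mu_v(l)=1&&(e=(v,v'),\ l'\in[R]),\\
&\textstyle\xi(t)+\sum_{l\notin S}\mu_v(l)=1&&(t\text{ a sample time in a slot of type }(v,S)).
\end{aligned}\tag{10}
$$

There are polynomially many of them. Each has the form $\sum_{t\in T}\xi(t)=1$, with $T\subset(0,1]$ and $|T|\le R+1$.

**Lemma 6.** *For a yes-instance, some control of the form in Lemma 4(ii) satisfies all equations (10) within $\eta/16$. For a no-instance, every control that satisfies them within $\eta/4$ has*

$$\int_0^1|\xi(t)-p|\,\mathrm dt\le6\sqrt\eta .$$

*Proof.* Given a labelling that satisfies all edges, let $\chi=1$ precisely on the label slots $(v,l_v)$ and on the test slots $(v,S)$ with $l_v\in S$. These Boolean values solve (10) exactly. Every time occurring in (10) lies in the tail of its slot, so Lemma 4(ii) and (9) give the first assertion.

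For the second, call $v\in V$ *heavy* if $\mu_v(l_v)\ge\eta$ for some label $l_v$. For each edge $e=(v,v')$ at a heavy vertex, the first two lines of (10) give

$$\mu_{v'}(\pi_e(l_v))\ge(1-\eta/4)-(1+\eta/4-\eta)=\eta/2 .$$

Each $v'$ has at most $4/\eta$ labels $l'$ with $\mu_{v'}(l')\ge\eta/2$. Choose one of them uniformly at random, if there are any. Every edge at a heavy vertex is then satisfied with probability at least $\eta/4$. The degrees in $V$ are equal, so at most a fraction $\eta$ of $V$ is heavy.

Let $v$ not be heavy. Over its test slots, the random variable $\mu_v(S)=\sum_{l\in S}\mu_v(l)$ has mean within $\eta/4$ of $p$. Its variance is

$$p(1-p)\sum_l\mu_v(l)^2\le\eta .$$

By (10), $|\xi-\mu_v(S)|\le\eta/2$ at sample times, and hence $|\xi-\mu_v(S)|\le3\eta/2$ throughout the tails. The mean of $|\xi-p|$ over the tails of these slots is thus at most $\sqrt\eta+7\eta/4$.

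The label slots, the test slots of heavy vertices and the initial parts of slots occupy total time at most $3\eta$. On them $|\xi-p|\le1$, and the estimate follows. ■

*Proof of Theorem 2.* We first choose the data of (7). Take $a$ and $r=s$ from Lemma 1, and $h(z)=-\kappa\ln z$. Then $\varphi(1/(a-u))=D(u)$. By (3), the value of $\varphi$ at an interior point of $[\alpha,\beta]$ exceeds both endpoint values by $\gamma(\kappa)$.

Perturb $r$, $a$ and this interior point to rationals. Approximate $\kappa/z^2$ uniformly from above by a rational polynomial, and integrate twice with suitable rational constants. We obtain a rational polynomial $h$ with $z^2h''\ge\kappa$ on $[\alpha,\beta]$, and a rational $p\in(0,1)$, such that

$$
\varphi(z_p)-\varphi_0\ge\gamma(\kappa)-\varepsilon/2, \tag{11}
$$

where $z_p=\alpha+p(\beta-\alpha)$ and $\varphi_0=\max\{\varphi(\alpha),\varphi(\beta)\}$. These data depend only on $\kappa$ and $\varepsilon$.

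Next we enforce (10) by running costs. For each of its sets $T$, put

$$\rho(t)=\sum_{t'\in T}\xi(t-1+t')-1,\qquad\rho^\pm(t)=\rho(t)\mp\Gamma'(1-t),\qquad\Gamma'=(R+1)\Gamma .$$

The error in the equation is $\rho(1)$. Since $\rho$ is $\Gamma'$-Lipschitz, we have $\rho^+(t)\le\rho(1)\le\rho^-(t)$ on $[0,1]$. Lemma 5 gives chains of polynomial length whose outputs satisfy $|y^\pm-\rho^\pm|\le\eta/16$. Add to the integrand the penalty

$$M\big[(y^+-\eta/8)_+^3+(-y^--\eta/8)_+^3\big].$$

Each term is a convex, twice continuously differentiable function of one state.

If $|\rho(1)|\le\eta/16$, this penalty vanishes identically. If $\rho(1)>\eta/4$, then during the last $\eta/(64\Gamma')$ units of time

$$y^+-\eta/8\ge\eta/4-\eta/32-\eta/16-\eta/8=\eta/32 .$$

The case $\rho(1)<-\eta/4$ is symmetric. Choose a polynomially large $M$ with

$$M\Big(\frac\eta{32}\Big)^3\frac{\eta}{64\Gamma'}\ge\max\varphi-\min\varphi .$$

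For a yes-instance, Lemmas 4(ii) and 6 provide a control of cost at most $\varphi_0+\eta$.

For a no-instance, consider any control. If it violates an equation of (10) by more than $\eta/4$, its cost is at least $\max\varphi$, by Lemma 4(i) and the choice of $M$. Otherwise, Lemmas 4(i) and 6 bound its cost below by $\varphi(z_p)-C\sqrt\eta$.

Fix $\eta$ so that $\eta+C\sqrt\eta\le\varepsilon/4$, and apply Remark 3 with a loss of at most $\varepsilon/4$. By (11), the two cases are separated by at least $\gamma(\kappa)-\varepsilon$. The size of the problem and the time needed to construct it are polynomial in the size of the graph.

Finally, the motion of a rational step control is given by products of exponentials of matrices of polynomially bounded norm. Its cost can therefore be computed to any fixed accuracy in polynomial time. An algorithm as in the last assertion would then decide the first problem with $\varepsilon/2$ in place of $\varepsilon$. ■

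**Remark 4.** Finitely many integral constraints on an unrestricted measurable signal could not have this effect. By Lyapunov's convexity theorem, a Boolean signal would reproduce the integrals of any fractional one. The construction works because the chains are much faster than the controlled coordinate and can read its point values.

## 6. Application to Quadratic Costs

The costs in Section 5 use one-sided penalties to single out the final time. With quadratic costs we instead impose one convolution equation along the whole interval.

**Theorem 3.** *Fix $0<\kappa<2$. Consider positive single-input problems of size $L$ that satisfy $C(\kappa)$ and in which every $h_i$ is a quadratic polynomial. Given such a problem and a rational $\Theta$, it is NP-hard to distinguish between $J^*\le\Theta$ and $J^*\ge\Theta+1/L$.*

We use the theorem of Colbourn (1984) that *it is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles.*

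Add isolated vertices so that the parts $V_1,V_2,V_3$ have pairwise coprime sizes $n_1,n_2,n_3\ge2$. Three consecutive integers starting with an odd one will do. Put $\nu=n_1n_2n_3$. The Chinese remainder theorem identifies residues modulo $\nu$ with triples in $V_1\times V_2\times V_3$.

Let $H_j$ be the set of multiples of $\nu/n_j$ in $[0,\nu)$. Let $f_j(i)=1$ if the two vertices of the triple $i$ outside $V_j$ are adjacent, and $f_j(i)=0$ otherwise. Triangle partitions are exactly the $\nu$-periodic Boolean solutions of

$$
\sum_{d\in H_j}\chi(i-d)=f_j(i)\qquad(j=1,2,3). \tag{12}
$$

Multiply the $j$-th equation by $\nu^{j-1}$ and add. This gives

$$
\sum_{d=0}^{\nu-1}w_d\,\chi(i-d)=f(i), \tag{13}
$$

with integers $w_d\ge0$ and $0\le f\le W:=\sum_dw_d<\nu^3$. For Boolean $\chi$, equation (13) is equivalent to (12), by uniqueness of expansions in base $\nu$.

**Lemma 7.** *Suppose that the graph has no triangle partition. Then all $\xi_0,\dots,\xi_{3\nu-1}\in[0,1]$ satisfy*

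$$\sum_{i=0}^{3\nu-1}\xi_i(1-\xi_i)+\sum_{i=\nu}^{3\nu-1}\Big(\sum_dw_d\,\xi_{i-d}-f(i)\Big)^2\ge\frac1{4W}.$$

*Proof.* Suppose the inequality fails. Then each $\xi_i$ is at distance less than $1/(2W)$ from some $\chi(i)\in\{0,1\}$, and each bracket has modulus less than $1/2$. By integrality, $\chi$ satisfies (13), and hence (12), for $\nu\le i<3\nu$.

For $2\nu\le i<3\nu$, subtract the equations with $j=1$ at $i$ and at $i-\nu/n_1$. Their right-hand sides agree, so $\chi(i)=\chi(i-\nu)$. The equations with $2\nu\le i<3\nu$ involve only indices in $[\nu,3\nu)$. They therefore define a periodic solution of (12), a contradiction. ■

*Proof of Theorem 3.* In (7) take $a=2$, so that $\beta=1$. Let $h(z)=b_2z^2+b_1z$ with a rational $b_2\in(\kappa/2,1)$. Then

$$\varphi''(z)=-8z^{-3}+6z^{-4}+2b_2,\qquad\varphi''(1)<0 .$$

Choose $r$ so close to 1 that $z^2h''\ge\kappa$ and $\varphi''<0$ on $[\alpha,1]$. Choose $b_1$ so that $\varphi(\alpha)=\varphi(1)=:\varphi_0$. For some rational $c_0\in(0,1]$ we then have

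$$
\varphi(z)\ge\varphi_0+c_0\,\xi(1-\xi). \tag{14}
$$

Divide $[0,1]$ into $Q$ blocks of $3\nu$ equal slots, so that $N=3\nu Q$. Put

$$\rho(t)=\sum_dw_d\,\xi(t-d/N)-f(\lfloor Nt\rfloor),\qquad\tilde I(u)=\int_0^1\big[u^2+h(z)+\rho^2\big]\,\mathrm dt .$$

Note that $|\rho|\le W$.

Suppose there is no partition. In each block, apply Lemma 7 to the $3\nu$ values of $\xi$ taken at a common offset from the starts of the slots. Integrate over the offset in $[0,1/N)$ and sum over the blocks. Together with (14) and Lemma 4(i), this gives

$$\tilde I(u)\ge\varphi_0+\Delta\quad\text{for every }u,\qquad\Delta=\frac{c_0}{12\nu W}.$$

Suppose there is a partition. Use the corresponding periodic solution $\chi$ as the slot values in Lemma 4(ii). For $t\ge\nu/N$, equation (13) gives

$$|\rho(t)|\le\sum_dw_d\,|\xi-\chi|(t-d/N).$$

Hence

$$\tilde I(u)\le\varphi_0+\frac{W^2}{3Q}+\frac{CW^2N}K\le\varphi_0+\frac\Delta4,$$

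if first $Q$ and then $K$ are chosen polynomially large.

It remains to realize $\rho$ as an output. Put $\sigma=\Delta/(96W^2)$. Choose a continuous rational piecewise linear $g$, with $|g|\le W$ and polynomially bounded slope, that equals $-f(\lfloor Nt\rfloor)$ outside a set of measure at most $\sigma$. Apply Lemma 5 with weights $w_d$, delays $d/N$ and error at most $\sigma$. Its output satisfies $|y|\le3W$ and $\int_0^1|y-\rho|\,\mathrm dt\le3W\sigma$.

Replacing $\rho^2$ by $y^2=(y_1-b)^2$ thus changes the cost of any control by at most $12W^2\sigma=\Delta/8$. A gap of $\Delta/2$ remains. Remark 3 keeps all costs quadratic and retains a gap of $\Delta/4$. Finally, take the size $L$ to be at least $4/\Delta$. ■

Theorems 1 and 3 give the following.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $\kappa>0$. For positive single-input problems with quadratic $h_i$ satisfying $C(\kappa)$, an $\varepsilon$-optimal rational step control can be found in time polynomial in $L$ and $1/\varepsilon$ if and only if $\kappa\ge2$.*

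**Remark 5.** In both reductions the dimension and the rates grow polynomially with the instance, and no hardness in fixed dimension is claimed. For purely quadratic costs we have located the threshold $\kappa=2$, but not the exact attainable error below it.
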